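\documentclass[12pt,english]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{The price of inspection in ergodic inventory control with diffusion demand and general ordering costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study an inventory system with inventory-dependent diffusion demand in which the inventory level is seen only at inspections, each costing $\kappa$. Lead times are zero, the holding cost is convex, the drift is positive and nondecreasing, and the coefficients are smooth, bounded and nondegenerate. For every subadditive, lower semicontinuous ordering cost with a positive setup part, we determine the optimal average cost as $\kappa\downarrow0$ up to an error $O(\kappa\ln\frac1\kappa\ln\ln\frac1\kappa)$. It is the cost of the best continuous-review $(s,S)$ policy after an explicit surcharge is added to each order. For almost every added setup cost and unit price, the surcharge is asymptotic to $\kappa\ln^2\frac1\kappa$. If two reorder levels are optimal, the price of inspection falls to order $\kappa\ln\frac1\kappa$, which is the least possible.
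\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper builds on the work of Wei and Yao \cite{WY}, who show that an $(s,S)$ policy minimizes the average cost when demand is an inventory-dependent diffusion and the ordering cost may be neither continuous nor monotone. Brownian demand was treated earlier in \cite{HYZ}, and continuous ordering costs in \cite{HSZ17,HSZ18}. In \cite{HYZ,WY}, this simple form is attributed to the manager's ability to order at any level she chooses, and is contrasted with the difficulty of periodic review. That ability requires her to watch the inventory at all times. We ask how much is lost when each look costs $\kappa$ and she chooses when to look.

In this work, we answer the question as $\kappa\downarrow0$ for every ordering cost allowed in \cite{WY}. We keep the assumptions of that paper, and add that the diffusion coefficient has a bounded continuous derivative. Inspections are exact. Write $\Lambda=\ln(1/\kappa)$. Theorem \ref{thm:main} shows that, up to $O(\kappa\Lambda\ln\Lambda)$, the partially observed problem reduces to a static optimization over pairs $(s,S)$, with an explicit surcharge per order. Theorem \ref{thm:regimes} shows that the price of inspection always lies between the orders $\kappa\Lambda$ and $\kappa\Lambda^2$. For almost every added setup cost and unit price, it is $(1+o(1))\kappa\Lambda^2$ per order, and the constant $1$ does not depend on the demand or the costs. It is of order $\kappa\Lambda$ when two reorder levels are optimal, as at the break-even point of two suppliers.

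The results have the following interpretation. The manager aims at a reorder level and inspects more often as the inventory approaches it. How careful she must be depends on the damage done by a miss. After a miss she need not order at once: the inventory may drift back, or may reach a lower level at which another order size is nearly as good. A general ordering cost can supply many such backup levels, and the surcharge measures their worth. Thus an ordering option that has no value under continuous review can change the order of magnitude of the price of inspection.

Control with costly observations was studied by Anderson and Friedman \cite{AF}. One may refer to \cite{KS} for inventory inspection, \cite{ALP} for price setting, \cite{BEG} for disorder detection, and \cite{RT} for a general framework. These papers characterize or compute optimal policies. For equally spaced observations, Dupuis and Wang \cite{DW} show that the loss in an optimal stopping problem is linear in the spacing, which suggests a price of order $\sqrt\kappa$ for periodic review. The closest asymptotic results known to us are those of Bartroff \cite{Bartroff}, who samples a Brownian motion in stages until it passes a distant boundary, and of Grill et al.\ \cite{GVM}, who find the maximum of a Brownian path to accuracy $\varepsilon$ with $O(\ln^2(1/\varepsilon))$ queries made in any time order. The idea of shrinking steps near a boundary goes back to Muller \cite{Muller}. Our lower bound follows the approach of \cite{HYZ,WY}, with the relative value function modified at infinity in the spirit of \cite{HSZ18}.

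The paper is organized as follows. Section \ref{sec:model} presents the model and the main results. Section \ref{sec:lower} bounds the cost of every admissible policy from below, and Section \ref{sec:upper} constructs an inspection policy. The theorems are proven in Section \ref{sec:proofs}, and Section \ref{sec:concluding} concludes.

\section{Problem Formulation and Main Results}
\label{sec:model}

\subsection{Diffusion Inventory Model with Costly Inspection}

The inventory level satisfies
\[
Z(t)=x-\int_0^t\mu(Z(u))\dd u-\int_0^t\sigma(Z(u))\dd B(u)+Q(t),\quad t\ge0,
\]
where $x$ is the known initial level, $Q(t)$ is the quantity ordered in $[0,t]$, and $B$ is a standard Brownian motion for a filtration $(\mathcal F_t)$. An order of size $\xi$ costs $c(\xi)$, and holding and shortage costs accrue at rate $h(Z(t))$. The following assumptions hold throughout.

\begin{assumption}\label{as:coef}
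The coefficients $\mu$ and $\sigma$ are continuously differentiable, $\mu$ is nondecreasing, $\sigma'$ is bounded, $0<\underline\mu\le\mu\le\bar\mu<\infty$, and $0<\underline\sigma\le\sigma\le\bar\sigma<\infty$.
\end{assumption}

\begin{assumption}\label{as:c}
The ordering cost $c:\mathbb R_+\to\mathbb R_+$ is subadditive and lower semicontinuous, $c(0)=0$, and $\liminf_{\xi\downarrow0}c(\xi)>0$.
\end{assumption}

\begin{assumption}\label{as:h}
The cost rate $h$ is convex and polynomially bounded, and $h(z)>h(0)=0$ for $z\ne0$.
\end{assumption}

An \emph{admissible policy} is a sequence of actions at times $0=t_0\le t_1\le t_2\le\cdots\le\infty$ with $t_n\to\infty$. Action $n\ge1$ is either an order or an inspection. An inspection costs $\kappa$ and reveals the current level. The time, type and size of each action are measurable functions of the earlier readings and of an $\mathcal F_0$-measurable random seed. In particular, $t_n$ is $\mathcal F_{t_{n-1}}$-measurable. Orders may be placed without an inspection. Let $\mathcal C(t)$ be the sum of the holding, shortage, ordering and inspection costs in $[0,t]$. We study
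\[
\alpha_\kappa=\inf\ \limsup_{t\to\infty}\frac1t\,\E_x[\mathcal C(t)],
\]
where the infimum is over all admissible policies. Our bounds on $\alpha_\kappa$ do not depend on $x$.

Let $X$ be the inventory process without orders, $P_t$ its semigroup, and $\mathscr Af=\frac12\sigma^2f''-\mu f'$ its generator. Its scale function and speed measure are given by
\[
\Sc'(z)=\exp\Big(\int_0^z\frac{2\mu(u)}{\sigma^2(u)}\dd u\Big)\quad\text{and}\quad
\mathcal M(\mathrm dz)=\frac{\mathrm dz}{\sigma^2(z)\Sc'(z)}.
\]

\subsection{Main Results}

As in \cite{WY}, put $g(z)=2\Sc'(z)\int_z^\infty h\dd\mathcal M$ and $\ell(z)=2\Sc'(z)\mathcal M([z,\infty))$. Under free continuous review, an $(s,S)$ policy has mean cycle length and average cost
\[
T(s,S)=\int_s^S\ell(z)\dd z\quad\text{and}\quad
\alpha(s,S)=\frac{c(S-s)+\int_s^Sg(z)\dd z}{T(s,S)};
\]
see Proposition 2.6 in \cite{HSZ17}.

\begin{lemma}\label{lem:exist}
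The infimum $\alpha^\star=\inf_{s<S}\alpha(s,S)$ is attained, and the minimizers form a compact subset of $\{s<S\}$.
\end{lemma}

We call the minimizers \emph{optimal pairs} and their first coordinates \emph{optimal reorder levels}. Let $T^\star$ be the largest value of $T$ at an optimal pair. The number $\alpha^\star$ is the continuous-review optimum of \cite{WY}, so $\alpha_\kappa-\alpha^\star$ is the \emph{price of inspection}.

Let $G(z)=\int_0^z(g-\alpha^\star\ell)\dd u$, so that $\mathscr AG+h=\alpha^\star$. Define
\[
\Gamma(s,S)=c(S-s)+G(S)-G(s)=T(s,S)\big(\alpha(s,S)-\alpha^\star\big),\qquad
\gamma(s)=\inf_{S>s}\Gamma(s,S).
\]
Thus $\gamma(s)\ge0$ is the loss from placing one order at level $s$. For $0<x\le1$, let
\begin{equation}\label{eq:N}
\Psi_s(x)=\inf_{v\ge x}\frac{x}{v\wedge1}\,\gamma(s-v),\qquad
N_\kappa(s)=4\int_{\sqrt\kappa}^1\ln^+\!\Big(\frac{\Psi_s(x)}{\kappa}\Big)\frac{\mathrm dx}{x}.
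\end{equation}
Note that $\Psi_s(x)/x$ is nondecreasing and that $\Psi_s(x)\le\gamma(s-x)$.

Recall that $\Lambda=\ln(1/\kappa)$. From now on $\kappa$ is sufficiently small. The letters $a$ and $C$ denote positive constants that depend only on $(\mu,\sigma,c,h)$ and may change from line to line.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:coef}--\ref{as:h} hold, and let
\[
\beta_\kappa=\inf_{s<S}\Big\{\alpha(s,S)+\frac{\kappa N_\kappa(s)}{T(s,S)}\Big\}.
\]
Then $|\alpha_\kappa-\beta_\kappa|\le C\kappa\Lambda\ln\Lambda$ for all small $\kappa$.
\end{theorem}

\begin{theorem}\label{thm:regimes}
Suppose Assumptions \ref{as:coef}--\ref{as:h} hold, and let $\kappa\downarrow0$.
\begin{enumerate}[$(a)$]
\item For every ordering cost, $a\kappa\Lambda\le\alpha_\kappa-\alpha^\star\le\kappa\Lambda^2/T^\star+C\kappa\Lambda\ln\Lambda$.
\item If there are at least two optimal reorder levels, then $\alpha_\kappa-\alpha^\star\le C\kappa\Lambda$.
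\item If there is only one optimal reorder level $s^\star$, and $\ln\gamma(s^\star+v)/\ln|v|\to p\in[2,\infty)$ as $v\to0$, then
\[
\alpha_\kappa-\alpha^\star\sim\frac2p\cdot\frac{\kappa\ln^2(1/\kappa)}{T^\star}.
\]
\item Replace $c(\xi)$ by $c(\xi)+K+k\xi$ for $\xi>0$. For Lebesgue almost every $(K,k)\in(0,\infty)^2$, part $(c)$ applies with $p=2$. It also applies with $p=2$ whenever $\mu$ is constant and the ordering cost is $K+k\xi$ with $K>0$ and $k\ge0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Formula \eqref{eq:N} can be read as follows. From $s-x$, the inventory reaches $s-v$ before returning to $s$ with probability of order $x/(v\wedge1)$. So $\Psi_s(x)$ measures the cost of missing $s$ by $x$. At distance $x$ above $s$, the risk of a miss balances the cost of a look when the waiting time is about $x^2/(2\sigma^2\ln(\Psi_s(x)/\kappa))$. The expected time spent there in a cycle is about $2x\dd x/\sigma^2$. The ratio of these two quantities is the integrand of $N_\kappa(s)$.
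\end{remark}

\begin{remark}
Let $\mu$ be constant. Suppose two suppliers charge $K_i+k_i\xi$, with $K_i>0$, $k_i\ge0$ and $k_1\ne k_2$, and that each alone yields the same $\alpha^\star$. By part $(d)$, the price of inspection with either one is of order $\kappa\Lambda^2$. Their optimal reorder levels differ, because $G'(s_i)=-k_i$. Hence access to both, i.e., $c(\xi)=\min_i(K_i+k_i\xi)$, leaves $\alpha^\star$ unchanged but lowers the price to order $\kappa\Lambda$.
\end{remark}

The theorems will be proven in two steps. The lower bounds are obtained in Section \ref{sec:lower}, and the policy that matches them in Section \ref{sec:upper}.

\section{A Lower Bound for All Admissible Policies}
\label{sec:lower}

In this section, Proposition \ref{prop:LBT} shows that a function $w$ gives a lower bound if it falls by at most $\kappa$ in mean during any wait and rises enough at each order. Lemma \ref{lem:sub} gives a way to build such functions, and Proposition \ref{prop:lower} applies it twice. We begin with two lemmas that are proven in the appendix.

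\begin{lemma}\label{lem:G}
There are positive constants $a_0,\xi_0,\xi_1,L$ and a compact set $\K\subset\{(s,S)\in[-L,L]^2:\xi_0\le S-s\le\xi_1\}$ with the following properties.
\begin{enumerate}[$(a)$]
\item Outside $\K$, we have $\Gamma\ge a_0+T$.
\item For each $\eta\in[-1,1]$ and $\kappa>0$, there is a Lipschitz, piecewise $C^2$ function $V$ such that $V'$ has no downward jump, $V(z)-h(1)z^+$ is bounded above, $\mathscr AV+h\ge\alpha^\star+\eta$ wherever $V''$ exists, and
\[
c(S-s)+V(S)-V(s)\ge
\begin{cases}\Gamma(s,S)-\eta T(s,S)-\kappa&\text{on }\K,\\ a_0&\text{outside }\K.\end{cases}
\]
\item For $s<S$ and $u$ in bounded sets,
\[
|G'(S)-G'(s)|\le C\sqrt{\Gamma(s,S)}\quad\text{and}\quad
\sqrt{\Gamma(s+u,S+u)}\le\sqrt{\Gamma(s,S)}+C|u|.
\]
\item For $s$ in a bounded set, there is $\xi(s)\in[\xi_0,\xi_1]$ such that, for $z$ in a bounded set,
\[
\gamma(z)\le\Gamma(z,z+\xi(s))\le C\big(\gamma(s)+(z-s)^2\big).
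\]
\end{enumerate}
\end{lemma}

Part $(d)$ gives $\Psi_s(x)\le Cx^2$ at an optimal reorder level, and then $N_\kappa(s)\le\Lambda^2+C\Lambda$. Therefore
\begin{equation}\label{eq:beta}
0\le\beta_\kappa-\alpha^\star\le\kappa(\Lambda^2+C\Lambda)/T^\star.
\end{equation}

Given a level $s$, the \emph{coordinate centered at $s$} of a level $z$ is $y=\int_s^z\mathrm du/\sigma(u)$. Thus $\underline\sigma|y|\le|z-s|\le\bar\sigma|y|$. We regard a function of the level also as a function of the coordinate. By It\^o's formula, the coordinate $Y$ of $X$ satisfies $\mathrm dY=b(Y)\dd t-\mathrm dB$, where $b=-\mu/\sigma-\sigma'/2$ is bounded in absolute value by a constant $\bar b$. Let $\tau_0$ be the first time $Y$ hits $0$. For a bounded function $R\ge0$, put
\[
W_R(y)=\E_y\int_0^{\tau_0}R(Y_u)\dd u\quad\text{for }y>0,\qquad W_R(y)=0\quad\text{for }y\le0.
\]
This function is nondecreasing, and it is constant above the support of $R$.

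\begin{lemma}\label{lem:Y}
\begin{enumerate}[$(a)$]
\item $\PP_y(\max_{u\le t}|Y_u-y|\ge r)\le2\exp(\bar br-r^2/(2t))$.
\item If $0<r\le1$, $u\le r^2$ and $\Delta=(Y_u-y)/r$, then $|\E_y\Delta|+\E_y\Delta^2\le Cu/r^2$.
\item If $R(v)\le A(v\wedge1)^{-2}$, then $\big|W_R(y)-2\int_0^{y\wedge1}vR(v)\dd v\big|\le CA(1+y)$ for $y>0$.
\item The expected occupation density of $Y$ at $v$, before it leaves an interval of bounded length, is at most $C$ times the distance from $v$ to the nearer endpoint.
\end{enumerate}
\end{lemma}

We also use the elementary fact that, for a nondecreasing $f$ with $0\le f\le A$,
\begin{equation}\label{eq:shift}
\int_0^\infty\big(f(\theta v)-f(v)\big)\frac{\mathrm dv}{v}\le A\ln\theta\quad\text{for }\theta\ge1.
\end{equation}

\begin{proposition}[Lower Bound Theorem]\label{prop:LBT}
Let $\eta\in[-1,1]$ and $\kappa\le a_0/2$. Suppose a measurable $w:\mathbb R\to[0,a_0/2]$ satisfies
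\begin{align}
&w\le\kappa+P_tw\quad\text{for all }t\ge0,\label{eq:LB1}\\
&\Gamma(s,S)+w(S)-w(s)\ge\eta T(s,S)+2\kappa\quad\text{for all }(s,S)\in\K.\label{eq:LB2}
\end{align}
Then $\alpha_\kappa\ge\alpha^\star+\eta$.
\end{proposition}

\begin{proof}
Take $V$ from Lemma \ref{lem:G}$(b)$, and let $\Delta V$ and $\Delta w$ denote changes at an order. Every order, in $\K$ or not, satisfies $c+\Delta V+\Delta w\ge\kappa$.

Fix a policy, a time $t$ and an integer $n$, and put $\theta_i=t_i\wedge t$. Consider those of the first $n$ actions that occur by time $t$. Suppose $I$ of them are inspections and $J$ are orders, and let $Z_n$ be the level at time $\theta_n$ after these actions. The It\^o--Tanaka formula gives
\[
V(Z_n)+\int_0^{\theta_n}h(Z)\dd u+\sum c\ \ge\ V(x)+(\alpha^\star+\eta)\theta_n+\kappa J-\sum\Delta w-\int_0^{\theta_n}(\sigma V')(Z)\dd B,
\]
where the sums are over the $J$ orders. The last integral has mean zero. Since $\theta_i$ is $\mathcal F_{\theta_{i-1}}$-measurable, \eqref{eq:LB1} shows that $w(Z)$ falls by at most $\kappa1_{\{t_{i-1}\le t\}}$ in conditional mean between $\theta_{i-1}$ and $\theta_i$. Hence
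\[
\E\sum\Delta w\le a_0+\kappa(1+\E I+\E J).
\]
It remains to control $V(Z_n)$. Orders only raise the level, and $h(z)\ge h(1)(z-1)$. Therefore
\[
\E\int_{\theta_n}^{\theta_n+1}h(Z)\dd u\ge h(1)\big(\E Z_n^+-\bar\mu-1\big).
\]
Because $V(z)-h(1)z^+$ is bounded above, the three displays yield
\[
\E[\mathcal C(t+1)]\ge(\alpha^\star+\eta)\E\theta_n-C',
\]
with $C'$ independent of $n$ and $t$. Let $n\to\infty$ and then $t\to\infty$.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $\psi\ge0$ be bounded and vanish for $y\ge0$, and suppose $\psi(Y)$ is a submartingale. Let $R\ge0$ be bounded and vanish outside a compact interval $H\subset(0,\infty)$. Suppose that for each $y\in H$ there is $t_y>0$ with
\begin{equation}\label{eq:crit}
\E_y\int_0^{t_y\wedge\tau_0}R(Y_u)\dd u\le1\quad\text{and}\quad P_{t_y}\psi(y)\ge\kappa\sup W_R.
\end{equation}
Then $w=\kappa W_R+\psi$ satisfies \eqref{eq:LB1}.
\end{lemma}

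\begin{proof}
For $y\le0$ we have $w(y)=\psi(y)\le P_t\psi(y)\le P_tw(y)$. For $y>0$, put $j(y,t)=\E_y\int_0^{t\wedge\tau_0}R(Y_u)\dd u$. Since $W_R-P_tW_R\le j$, it suffices to show that
\[
\kappa j(y,t)\le\kappa+P_t\psi(y).
\]
Let $y\in H$. For $t\le t_y$, use the first part of \eqref{eq:crit}. For $t>t_y$, use the second part, the bound $j\le W_R$, and the fact that $P_t\psi$ increases with $t$. For $y\notin H$, nothing accrues to $j$ before $Y$ enters $H$, so the claim follows from the strong Markov property at that time.
\end{proof}

\begin{proposition}\label{prop:lower}
We have $\alpha_\kappa\ge\beta_\kappa-C\kappa\Lambda\ln\Lambda$ and $\alpha_\kappa\ge\alpha^\star+a\kappa\Lambda$.
\end{proposition}

\begin{proof}
The set $\{\Gamma\le\kappa\Lambda^3\}$ is a nonempty compact subset of $\K$. Let $s_0$ be the least first coordinate of its points, and use the coordinate centered at $s_0$. Write $\Psi=\Psi_{s_0}$ and $\lambda(x)=\ln^+(\Psi(x)/\kappa)$. By Lemma \ref{lem:G}$(d)$,
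\begin{equation}\label{eq:lam}
\Psi(x)\le C(\kappa\Lambda^3+x^2),\quad\text{and so}\quad\lambda\le2\Lambda.
\end{equation}

We first construct $\psi$. Since $\Sc(-\infty)$ is finite, some multiple $\phi$ of $(\Sc(s_0)-\Sc)^+$ satisfies $a(v\wedge1)\le\phi(s_0-v)\le v\wedge1$ for $v\ge0$. The function $f(u)=\int_0^u\Psi(x)x^{-1}\dd x$ is convex and nondecreasing on $[0,1]$, and $\Psi(u/2)\le f(u)\le\Psi(u)$. Let $\psi=f(\phi)/\Lambda$. It is a bounded convex function of $\Sc$, so $\psi(Y)$ is a submartingale. Moreover, for $0<y\le1$,
\begin{equation}\label{eq:psi}
\psi\le\frac{\gamma\wedge C}{\Lambda},\qquad\text{and}\qquad
\psi\ge\frac{\Psi(y/\Lambda^2)}{\Lambda}\ \text{ at all coordinates }\le-\frac y\Lambda.
\end{equation}
Next, for $0<y\le1$ let
\[
m(y)=2\lambda(y/\Lambda^2),\qquad R(y)=\frac{\big(m(y/2)-64\ln\Lambda\big)^+}{y^2},
\]
and let $R=0$ elsewhere. By \eqref{eq:lam}, $R$ vanishes for $y\le\sqrt\kappa$ and $y^2R(y)\le4\Lambda$. Hence $\sup W_R\le C\Lambda^2$ by Lemma \ref{lem:Y}$(c)$, and $w=\kappa W_R+\psi$ takes values in $[0,a_0/2]$.

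We now verify \eqref{eq:LB1}. It is immediate if $R\equiv0$. Otherwise let $H$ be the closure of $\{R>0\}$, and fix $y\in H$. Then $m(y)\ge64\ln\Lambda$. Put
\[
n=m(y)-32\ln\Lambda\in[32\ln\Lambda,4\Lambda],\qquad t_y=y^2/n,\qquad\Delta=(Y_u-y)/y.
\]
While $|\Delta|\le1/2$, we have $(1+\Delta)^{-2}\le1-2\Delta+8\Delta^2$, and thus
\[
R(Y_u)\le(n-32\ln\Lambda)\,y^{-2}(1-2\Delta+8\Delta^2).
\]
The right side is nonnegative for all $\Delta$. By Lemma \ref{lem:Y}$(a)$, $|\Delta|$ reaches $1/2$ by time $t_y$ with probability at most $Ce^{-n/8}$. After that time, the integral of $R$ up to $\tau_0$ has mean at most $\sup W_R$. Lemma \ref{lem:Y}$(b)$ therefore gives
\[
\E_y\int_0^{t_y\wedge\tau_0}R(Y_u)\dd u\le\frac{n-32\ln\Lambda}{n}\Big(1+\frac Cn\Big)+C\Lambda^2e^{-n/8}
\le1-\frac1\Lambda+\frac C{\Lambda^2}\le1.
\]
Also, $Y_{t_y}\le y+\bar bt_y-B(t_y)$ and $(y+y/\Lambda+\bar bt_y)^2/t_y\le n+C$. The Gaussian tail bound gives $\PP_y(Y_{t_y}\le-y/\Lambda)\ge an^{-1/2}e^{-n/2}$. Since $\Psi(y/\Lambda^2)=\kappa e^{m(y)/2}$, it follows from \eqref{eq:psi} that
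\[
P_{t_y}\psi(y)\ge a\kappa\Lambda^{-3/2}e^{(m(y)-n)/2}=a\kappa\Lambda^{29/2}\ge\kappa\sup W_R.
\]
Thus \eqref{eq:crit} holds, and Lemma \ref{lem:sub} yields \eqref{eq:LB1}.

We next check \eqref{eq:LB2} with $\eta=\beta_\kappa-\alpha^\star-C_1\kappa\Lambda\ln\Lambda$, where $C_1$ is large. Let $(s,S)\in\K$. If $\Gamma(s,S)>\kappa\Lambda^3$, then $w(S)-w(s)\ge-\psi(s)\ge-\Gamma(s,S)/\Lambda$, and \eqref{eq:LB2} follows from \eqref{eq:beta}.

Otherwise $r=s-s_0\ge0$. Let $r'=(r\vee\sqrt\kappa)\wedge1$. The coordinate of $s$ is at most $Cr$, and that of $S$ is at least $a$. By Lemma \ref{lem:Y}$(c)$ and \eqref{eq:shift},
\[
\frac{w(S)-w(s)}\kappa\ge2\int_{r'}^1vR(v)\dd v-C\Lambda\ge4\int_{r'}^1\lambda(x)\frac{\mathrm dx}x-C\Lambda\ln\Lambda.
\]
Replacing $v$ by $r+v$ in \eqref{eq:N} shows that $\Psi_s\le\Psi$. Taking $v=r$ shows that $\Psi_s(x)\le\gamma(s_0)\le\kappa\Lambda^3$ for $x\le r\wedge1$. Consequently,
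\[
w(S)-w(s)\ge\kappa N_\kappa(s)-C\kappa\Lambda\ln\Lambda.
\]
By the definition of $\beta_\kappa$, we have $\Gamma(s,S)+\kappa N_\kappa(s)\ge(\beta_\kappa-\alpha^\star)T(s,S)$. This proves \eqref{eq:LB2}, and Proposition \ref{prop:LBT} gives the first bound.

Finally, we prove the second bound. Take $s_0=-L-1$ instead, and let $\psi=\phi/\Lambda$. Let $H$ be the set of coordinates of $[-L,L]$, and put $R=\theta\Lambda1_H$ and $t_y=1/(\theta\Lambda)$. The first part of \eqref{eq:crit} is clear. If the constant $\theta>0$ is small, then $\PP_y(Y_{t_y}\le-1)\ge e^{-C\theta\Lambda}\ge\sqrt\kappa$ on $H$. Since $\sup W_R\le C\Lambda$, the second part follows. For $(s,S)\in\K$, the expected time that $X$ spends in $[s,S]$ on its way from $S$ to $s$ is at least $a$. Hence $w(S)-w(s)\ge a\kappa\Lambda$, and \eqref{eq:LB2} holds with $\eta$ a small multiple of $\kappa\Lambda$.
\end{proof}

\section{An Inspection Policy with Backup Levels}
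\label{sec:upper}

In this section we steer the inventory to a given level $s$ at a cost close to $\kappa N_\kappa(s)$. Proposition \ref{prop:UBT} converts one-step inequalities into a bound on the average cost, and Proposition \ref{prop:policy} constructs the steps.

A \emph{move} starts from a known level, consists of one or more actions, lasts at most one time unit, and ends with the level known. A \emph{rule} assigns a move to each level in a measurable way. Repeating these moves defines a policy. The rule is \emph{regular} if three conditions hold:
\begin{enumerate}[(i)]
\item the number of actions in a bounded time interval has a deterministic bound;
\item the size and cost of an order grow at most linearly with the absolute level;
\item there is a level $\underline z$ below which the move is one immediate order to a level above $\underline z$.
\end{enumerate}

\begin{proposition}[Upper Bound Theorem]\label{prop:UBT}
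Let $\eta\ge0$, and let $w\ge0$ be measurable and polynomially bounded. Suppose that under a regular rule the move from each level $z$ satisfies
\begin{equation}\label{eq:move}
\E_z\Big[\kappa I+\sum(\Gamma-\eta T)+w(Z')\Big]\le w(z).
\end{equation}
Here $I$ is its number of inspections, $Z'$ is its final level, and the sum is over its orders, with $\Gamma$ and $T$ evaluated at the levels before and after each order. Then $\alpha_\kappa\le\alpha^\star+\eta$.
\end{proposition}

\begin{proof}
Let $G_\eta(z)=G(z)-\eta\int_0^z\ell\dd u$ and $U=G_\eta+w$. Then $\mathscr AG_\eta+h=\alpha^\star+\eta$. By regularity, $Z$ has finite moments of all orders on bounded time intervals. It\^o's formula and \eqref{eq:move} show that a move from $z$ with duration $\tau$ has expected cost at most $(\alpha^\star+\eta)\E\tau+U(z)-\E U(Z')$.

Sum this bound up to the first move that ends after time $t$ at a level in $[\underline z,\infty)$. That move ends by time $t+1$, and $U$ is bounded below on $[\underline z,\infty)$. Hence $\E[\mathcal C(t)]\le(\alpha^\star+\eta)(t+1)+C'$ with $C'$ independent of $t$.
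\end{proof}

\begin{proposition}\label{prop:policy}
Let $s\in[-L,L]$ and $\delta\in[\sqrt\kappa,1/2]$. Use the coordinate $y$ centered at $s$, and call $\{|y|\le\delta\}$ the target zone. There are a function $w\ge0$ and a move for each level outside the target zone such that \eqref{eq:move} holds there for every $\eta\ge0$, and
\begin{align}
w(z)&\le\kappa\big[N_\kappa(s)+C\Lambda(1+z-s)+C\ln\Lambda\,\ln(1/\delta)\big]&&\text{for }z\ge s,\label{eq:w1}\\
w(s-x)&\le C\big(\Psi_s(x)+\kappa\Lambda^3\big)&&\text{for }0<x\le1,\label{eq:w2}\\
w(z)&\le C(1+|z|)^\nu&&\text{for all }z.\label{eq:w3}
\end{align}
The constants $C$ and $\nu\ge1$ do not depend on $s$, $\delta$ or $\kappa$.
\end{proposition}

\begin{proof}
We define the moves and $w$ above and below $s$, and then verify \eqref{eq:move} with $\eta=0$.

\emph{Levels above $s$.} Let $\lambda(y)=\ln^+(\Psi_s(\bar\sigma y)/\kappa)$ for $0<\bar\sigma y<1$, and $\lambda(y)=2\Lambda$ for $\bar\sigma y\ge1$. Since $\Psi_s\le C$, this function is nondecreasing. So is
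\[
m(y)=64\ln\Lambda+2\sup_{j\ge0}4^{-j}\lambda(2^{j+1}y),
\]
where $j$ ranges over the integers, and $m\le5\Lambda$. Write $\bar y=y\wedge1$. At $y>\delta$, the move is to wait for a time $\bar y^2/m(y)$ and inspect. For $y\ge0$, let $w=\kappa W_R$ with
\[
R(y)=\big(m(2y)+\ln\Lambda\big)\,\bar y^{-2}\,1_{\{y>\delta/2\}}.
\]
The supremum in $m(y)$ is at most $\lambda(2y)+\sum_{j\ge1}4^{-j}\big(\lambda(2^{j+1}y)-\lambda(2y)\big)$. Thus \eqref{eq:shift} gives
\[
2\int_0^1vR(v)\dd v\le N_\kappa(s)+C\Lambda+C\ln\Lambda\,\ln(1/\delta),
\]
and \eqref{eq:w1} follows from Lemma \ref{lem:Y}$(c)$. In particular, $w(z)\le C\kappa\Lambda^2(1+z-s)$ for $z\ge s$.

\emph{Levels below $s$.} Consider the grid $z_i=s-i\sqrt\kappa$, $i\ge1$, down to its first point $\underline z$ below $-L-1$. Let $\phi=(\Sc(s)-\Sc)^+$. On $[\underline z,s]$ this function is comparable to $s-z$. For $z\ge\underline z$, put
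\[
\omega(z)=\min_{z_i\le z}\frac{\gamma(z_i)+\kappa\Lambda^3}{\phi(z_i)}.
\]
Call $z_i$ a \emph{backup level} if it attains the minimum in $\omega(z_i)$. Then $\underline z$ is a backup level. The function $\omega$ is nonincreasing and right-continuous, and changes only at backup levels. Let $A$ consist of $s$ and the backup levels. Let $d$ be the distance to $A$ in the coordinate $y$, and $\tau_A$ the hitting time of $A$. Below the target zone, the moves are as follows.
\begin{itemize}
\item[$(\mathcal B1)$] If $z\ge\underline z$ and $d>\sqrt\kappa$, wait for a time $d^2/(32\Lambda)$ and inspect.
\item[$(\mathcal B2)$] If $z\ge\underline z$ and $d\le\sqrt\kappa$, order the quantity $\xi(z_i)$ of Lemma \ref{lem:G}$(d)$, where $z_i$ is a nearest backup level.
\item[$(\mathcal B3)$] If $z<\underline z$, order the least multiple of $\xi_0$ that raises the level above $s$.
\end{itemize}
On $[\underline z,s)$, define
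\[
w=C_2\,\omega\phi+\kappa\widetilde W,\qquad
\widetilde W(z)=\E_z\int_0^{\tau_A}\frac{144\Lambda}{d(Y_u)^2}\,1_{\{d(Y_u)>\sqrt\kappa/2\}}\dd u.
\]
For $z<\underline z$, let $w(z)=C_3(1+|z|)^\nu$. The constants $C_2$, $C_3$ and $\nu$ are chosen below. Lemma \ref{lem:Y}$(d)$ gives $\widetilde W\le C\Lambda^2$. Since $\omega\le\omega(\underline z)\le C$, we obtain \eqref{eq:w3}.

To prove \eqref{eq:w2}, it suffices to show that for every $v\ge x$,
\[
(\omega\phi)(s-x)\le\frac{Cx}{v\wedge1}\big(\gamma(s-v)+\kappa\Lambda^3\big).
\]
If $s-v\ge\underline z$, use the highest grid point $z_i\le s-v$, for which $\gamma(z_i)\le C(\gamma(s-v)+\kappa)$ by Lemma \ref{lem:G}$(d)$. If $s-v<\underline z$, use $\omega\le C$ and $\gamma(s-v)\ge a_0$.

\emph{The orders.} In $(\mathcal B3)$, subadditivity shows that $\Gamma$ is polynomially bounded in $z$, and the new level has $w\le1$. So \eqref{eq:move} holds if $C_3$ and $\nu$ are large.

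In $(\mathcal B2)$, we have $\omega(z)\ge\omega(z_i)$. Also $\phi(z)\ge a\phi(z_i)$, because $|y|>\sqrt\kappa\ge d$. The new level $z'\ge z+\xi_0$ satisfies $\omega(z')\le\omega(z)$ and $\phi(z')\le(1-a)\phi(z)$. Hence
\[
w(z)-w(z')\ge aC_2\big(\gamma(z_i)+\kappa\Lambda^3\big)-C\kappa\Lambda^2.
\]
Since $\Gamma(z,z')\le C(\gamma(z_i)+\kappa)$, inequality \eqref{eq:move} holds if $C_2$ is large.

\emph{The waits in $(\mathcal B1)$.} Let $t=d^2/(32\Lambda)$, and let $\rho$ be the first time $Y$ has moved by $d/2$. By Lemma \ref{lem:Y}$(a)$, $\PP(\rho\le t)\le C\kappa^4$. Up to time $\rho$, the factor $\omega$ is constant and $\phi(X)$ is a martingale. On $\{\rho>t\}$, the integrand of $\widetilde W$ accumulates at least $144\Lambda(3d/2)^{-2}t=2$ by time $t$. Using \eqref{eq:w3} and the Cauchy--Schwarz inequality, we get
\[
P_tw\le\E w(Y_{t\wedge\rho})+\E[w(Y_t);\rho\le t]\le w-2\kappa(1-C\kappa^4)+C\kappa^2\le w-\kappa.
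\]

\emph{The waits above $s$.} Fix $y>\delta$, and write $m=m(y)$, $t=\bar y^2/m$ and $\Delta=(Y_u-y)/\bar y$. We have
\begin{equation}\label{eq:wait}
P_tw(y)=w(y)-\kappa\,\E_y\int_0^{t\wedge\tau_0}R(Y_u)\dd u+\E_y[w(Y_t);\tau_0\le t].
\end{equation}
Let $\iota=2$ if $y\le1$, and $\iota=0$ otherwise. Then
\[
R(Y_u)\ge(m+\ln\Lambda)\,\bar y^{-2}(1-\iota\Delta-8\Delta^2).
\]
Indeed, for $|\Delta|\le1/2$ this follows from $2Y_u\ge y$ and $(1+\Delta)^{-2}\ge1-2\Delta$. For $|\Delta|>1/2$ the right side is negative. The last factor never exceeds $2$, and $\PP_y(\tau_0\le t)\le Ce^{-m/2}$. So Lemma \ref{lem:Y}$(b)$ gives
\[
\E_y\int_0^{t\wedge\tau_0}R(Y_u)\dd u\ge\Big(1+\frac{\ln\Lambda}m\Big)\Big(1-\frac Cm\Big)\ge1+\frac1{5\Lambda}.
\]

It remains to bound the last term of \eqref{eq:wait}. Let $D=\max_{u\le t}|Y_u-y|$. If $\tau_0\le t$, then $D\ge y$, so $2^j\bar y\le D<2^{j+1}\bar y$ for some $j\ge0$. In that case $|Y_t|\le2^{j+2}$ and $Y_t\ge-2^{j+1}y$, and \eqref{eq:w1}--\eqref{eq:w3} give
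\[
w(Y_t)\le C2^{j\nu}\kappa\Lambda^3\exp\lambda(2^{j+1}y).
\]
By Lemma \ref{lem:Y}$(a)$ and the definition of $m$,
\[
\PP_y(D\ge2^j\bar y)\le2\exp\big(\bar b2^j-32\cdot4^j\ln\Lambda-\lambda(2^{j+1}y)\big).
\]
Summing over $j$ shows that the last term of \eqref{eq:wait} is at most $\kappa\Lambda^{-2}$. Therefore $\kappa+P_tw(y)\le w(y)$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:regimes}}
\label{sec:proofs}

To apply Proposition \ref{prop:UBT}, we complete the rule of Proposition \ref{prop:policy} by a move for the target zone. Both rules used below are regular, because their waits are bounded away from zero and each order raises the level by at least $\xi_0$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound is in Proposition \ref{prop:lower}. For the upper bound, choose $(s,S)$ that attains $\beta_\kappa$ to within $\kappa$. By \eqref{eq:beta} and Lemma \ref{lem:G}$(a)$, we have $(s,S)\in\K$ and $\Gamma(s,S)\le C\kappa\Lambda^2$.

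Apply Proposition \ref{prop:policy} with $\delta=\sqrt\kappa$. At a level $z$ in the target zone, order $S-s$. By Lemma \ref{lem:G}$(c)$ and \eqref{eq:w1}, the new level $z'$ satisfies
\[
\Gamma(z,z')+w(z')\le\Gamma(s,S)+\kappa N_\kappa(s)+C\kappa\Lambda\ln\Lambda,\qquad T(z,z')\ge T(s,S)-C\sqrt\kappa.
\]
Thus the left side of \eqref{eq:move} is nonpositive for $\eta=\beta_\kappa-\alpha^\star+C_4\kappa\Lambda\ln\Lambda$ with $C_4$ large. Proposition \ref{prop:UBT} completes the proof.
\end{proof}

The next lemma is proven in Appendix \ref{app:generic}.

\begin{lemma}\label{lem:generic}
In both situations of Theorem \ref{thm:regimes}$(d)$, the optimal reorder level $s^\star$ is unique, and $av^2\le\gamma(s^\star+v)\le Cv^2$ for small $|v|$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:regimes}]
Part $(a)$ follows from Proposition \ref{prop:lower}, Theorem \ref{thm:main} and \eqref{eq:beta}. Part $(d)$ follows from Lemma \ref{lem:generic}.

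We next prove $(b)$. Let $(s,S)$ be an optimal pair such that some optimal reorder level lies below $s$. Then $\Psi_s$ vanishes near $0$, so $N_\kappa(s)\le C\Lambda$. Apply Proposition \ref{prop:policy} with $\delta=\Lambda^{-7}$. We obtain $w\le C\kappa\Lambda$ on bounded sets above $s$, and $w\le C\kappa\Lambda^3$ on a fixed neighborhood $O$ of $s$.

For a standard normal $\zeta$, we have $\E|1+\sqrt\theta\zeta|^{1/2}=1-\theta/8+o(\theta)$ as $\theta\downarrow0$. Since $b$ is bounded, we can fix $\theta,\varrho\in(0,1)$ such that
\begin{equation}\label{eq:contract}
\E_y|Y_{\theta y^2}|^{1/2}\le\varrho|y|^{1/2}\quad\text{for }|y|\le1/\Lambda.
\end{equation}
Choose an integer $n_0\le C\Lambda$ with $\varrho^{n_0}\le\kappa^2$. The move from the target zone is as follows. While the last reading satisfies $\sqrt\kappa<|y|<1/\Lambda$, wait for a time $\theta y^2$ and inspect, doing so at most $n_0$ times. If this ends with $|y|\le\sqrt\kappa$, order $S-s$. Otherwise the move ends without an order, and we say that it fails.

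By \eqref{eq:contract} and optional stopping, a reading reaches $|y|\ge1/\Lambda$ with probability at most $(\delta\Lambda)^{1/2}=\Lambda^{-3}$. All $n_0$ readings stay in the stated range with probability at most $\varrho^{n_0}\kappa^{-1/4}\le\kappa$. By Lemma \ref{lem:Y}$(a)$, a reading falls outside $O$ with probability at most $Cn_0e^{-a\Lambda^2}$. In view of \eqref{eq:w3}, failure contributes at most $C\kappa$ to $\E w(Z')$.

On success, the order has $\Gamma\le C\kappa$, $T\ge a$ and $w(Z')\le C\kappa\Lambda$. The left side of \eqref{eq:move} is therefore at most $C\kappa\Lambda-a\eta$. Proposition \ref{prop:UBT} applies with $\eta$ a large multiple of $\kappa\Lambda$, which proves $(b)$.

Finally, we prove $(c)$. By Theorem \ref{thm:main} it suffices to treat $\beta_\kappa$. In this paragraph constants may depend on $p'$. For $0<p'<p$, we have $\Psi_{s^\star}(x)\le Cx^{p'}$, and hence $N_\kappa(s^\star)\le(2/p'+o(1))\Lambda^2$. Letting $p'\uparrow p$ gives the upper bound.

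Now let $p'>p$. By lower semicontinuity and Lemma \ref{lem:G}$(a)$, $\Gamma$ is bounded away from zero outside any neighborhood of the optimal pairs. So $\gamma(z)\ge a(|z-s^\star|\wedge1)^{p'}$ for all $z$. A pair $(s,S)$ that attains $\beta_\kappa$ to within $\kappa$ has $\Gamma(s,S)\le C\kappa\Lambda^2$. It therefore satisfies $T(s,S)\le T^\star+o(1)$ and $|s-s^\star|\le r_\kappa:=(C\kappa\Lambda^2)^{1/p'}$. For $x\ge2r_\kappa$ we get $\Psi_s(x)\ge ax^{p'}$, and thus
\[
N_\kappa(s)\ge4\int_{2r_\kappa}^1\ln\frac{ax^{p'}}\kappa\,\frac{\mathrm dx}x=\Big(\frac2{p'}+o(1)\Big)\Lambda^2.
\]
Letting $p'\downarrow p$ completes the proof.
\end{proof}

\section{Concluding Remarks}
\label{sec:concluding}

We have shown that, up to $O(\kappa\Lambda\ln\Lambda)$, a small inspection cost acts as an explicit surcharge per order in the diffusion inventory model with a general ordering cost. A lower bound theorem covers all admissible policies, and a policy with backup levels matches it. Theorem \ref{thm:main} identifies the leading term whenever that term is of larger order than $\kappa\Lambda\ln\Lambda$. When two reorder levels are optimal, we have found the order of the price but not its constant. Noisy inspections and lead times are not treated here.

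\appendix

\section{Proof of Lemmas \ref{lem:exist} and \ref{lem:G}}

The measure $2\Sc'(z)\mu(u)\mathcal M(\mathrm du)$ is a probability on $[z,\infty)$. Its hazard rate $2\mu/\sigma^2$ lies between two positive constants. The values $\ell(z)$ and $g(z)$ are the means of $1/\mu$ and $h/\mu$ under this measure. Hence $1/\bar\mu\le\ell\le1/\underline\mu$, the function $g$ is polynomially bounded, and $g(z)\to\infty$ as $|z|\to\infty$.

We first record a compactness fact. Let $h_0=\min\{1,h(1)\}/2$, and suppose a function $f$ satisfies
\begin{equation}\label{eq:f}
f\ge-M\ \text{ on }\mathbb R,\qquad f\ge h_0\ \text{ outside }[-M,M].
\end{equation}
Consider $c(S-s)+\int_s^Sf\dd z$. By Assumption \ref{as:c}, it is bounded below by a positive constant when $S-s\le\xi_0$, for some small $\xi_0$. It is at least $h_0(S-s)-2M(M+h_0)\ge1$ when $S-s\ge\xi_1$, for some large $\xi_1$. It is at least $h_0\xi_0$ when $\xi_0\le S-s\le\xi_1$ and $|s|>M+\xi_1$. Therefore
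\begin{equation}\label{eq:coercive}
c(S-s)+\int_s^Sf\dd z\ge a_0\quad\text{outside }\K=\{\xi_0\le S-s\le\xi_1,\ |s|\le M+\xi_1\},
\end{equation}
where $a_0>0$ and $\K$ depend on $f$ only through $M$.

Let $\alpha_0$ be the cost of any pair, and take $f=g-\alpha_0\ell$. Then $\alpha>\alpha_0$ outside a compact set. Since $\alpha$ is lower semicontinuous, Lemma \ref{lem:exist} follows.

Now fix $M$ such that $G'-\ell\ge1-M$ everywhere, while $G'-\ell\ge2$ and $h\ge\alpha^\star+1+\bar\mu$ for $|z|\ge M$. Take $a_0$ and $\K$ from \eqref{eq:coercive}, and let $L=M+2\xi_1$. Part $(a)$ of Lemma \ref{lem:G} is \eqref{eq:coercive} with $f=G'-\ell$.

For $(b)$, choose $\varepsilon>0$ with $\varepsilon\Sc'(L)\le1$ and $\varepsilon(\Sc(L)-\Sc(-L))\le\kappa$. The function $\tilde f=G'-\eta\ell-\varepsilon\Sc'$ is at least $1$ for $M\le|z|\le L$. It tends to $-\infty$ as $z\to\infty$, because $\Sc'$ grows exponentially. Let $\bar z$ be the first point above $L$ at which $\tilde f=h_0$. Put $V'=\tilde f$ on $[-L,\bar z]$ and $V'=h_0$ elsewhere. The only jump of $V'$ is upward, at $-L$. On $(-L,\bar z)$ we have $\mathscr AV+h=\alpha^\star+\eta$, and outside $[-L,\bar z]$ we have $\mathscr AV+h=h-\mu h_0\ge\alpha^\star+1$. The inequality on $\K$ follows from the choice of $\varepsilon$. The inequality outside $\K$ holds because $V'$ satisfies \eqref{eq:f}.

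For $(c)$, let $F(u)=\Gamma(s+u,S+u)\ge0$. Since $G\in C^2$, we have $|F'|,|F''|\le C$ on a bounded interval containing $[-1,1]$. There,
\[
0\le F(u)\le F(0)+F'(0)u+Cu^2/2.
\]
Taking $u=-F'(0)/C$ gives $F'(0)^2\le2CF(0)$, and both claims follow.

For $(d)$, if $\gamma(s)<a_0$, then the infimum defining $\gamma(s)$ is attained in $\K$, and we let $\xi(s)$ be a minimizing size. Otherwise let $\xi(s)=\xi_0$. In both cases $\Gamma(s,s+\xi(s))\le C\gamma(s)$, and $(c)$ finishes the proof.\qed

\section{Proof of Lemma \ref{lem:Y}}

Parts $(a)$ and $(b)$ follow from $|Y_u-y+B(u)|\le\bar bu$ and $\PP(\max_{u\le t}|B(u)|\ge r)\le2e^{-r^2/(2t)}$.

For $(c)$, the bound $\mu\ge\underline\mu$ gives $\E_y\tau_0\le Cy$. So the time spent above $1$ contributes at most $CAy$ to $W_R(y)$. The expected occupation density at $v$ before $\tau_0$ is
\[
2\int_0^{y\wedge v}\exp\Big(2\int_u^vb(r)\dd r\Big)\dd u,
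\]
which equals $2(y\wedge v)+O(v^2)$ for $v\le1$. The $O(v^2)$ term contributes at most $CA$. For $y<1$, we also have $2y\int_y^1R(v)\dd v\le2A$. This proves $(c)$.

For $(d)$, let $Y$ be killed at the ends of $(y_1,y_2)$. Its Green function at $v$ is at most the corresponding integral over $u\in(y_1,v)$, and also at most the one over $u\in(v,y_2)$. On an interval of bounded length the integrand is bounded.\qed

\section{Proof of Lemma \ref{lem:generic}}
\label{app:generic}

The upper bound on $\gamma$ follows from Lemma \ref{lem:G}$(d)$. For the other claims we use two identities, obtained by integration by parts. The first is
\begin{equation}\label{eq:ell}
\ell'(z)=\Sc''(z)\int_z^\infty\frac{(1/\mu)'(u)}{\Sc'(u)}\dd u\le0,
\end{equation}
with strict inequality unless $\mu$ is constant on $[z,\infty)$. The second holds when $\mu$ is constant on $[z,\infty)$:
\begin{equation}\label{eq:G2}
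G''(z)=\frac{\Sc''(z)}{\mu(z)}\int_z^\infty\frac{h'(u)}{\Sc'(u)}\dd u.
\end{equation}
The last integral is strictly increasing for $z<0$ and positive for $z\ge0$. So, on a half-line where $\mu$ is constant, $G''$ has at most one zero. It is negative before that zero and positive after it.

First let $\mu$ be constant and $c(\xi)=K+k\xi$. Then $\Gamma(s,S)=K+\int_s^S(G'+k)\dd z$. The function $G'+k$ is negative somewhere and tends to $\infty$ at both ends. By \eqref{eq:G2} it has exactly two zeros, and both are simple. They form the only optimal pair, and $\gamma(s)=\int_s^{s^\star}(G'+k)\dd z\ge a(s-s^\star)^2$ near $s^\star$.

Now consider the cost $c(\xi)+K+k\xi$, and write $A(K,k)$ for its value of $\alpha^\star$. This function is concave. By Alexandrov's theorem \cite[Section 6.4]{EG}, it has a second-order Taylor expansion at almost every point. Fix such a point, and define $\alpha$, $\Gamma$ and $\K$ for that cost. Put $\mathbf v=(1,S-s)/T(s,S)$. For small $\mathbf e\in\mathbb R^2$,
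\[
\alpha(s,S)+\mathbf v\cdot\mathbf e\ge A\big((K,k)+\mathbf e\big)\ge\alpha^\star+\nabla A\cdot\mathbf e-C|\mathbf e|^2.
\]
On $\K$ we may take $\mathbf e$ to be a small fixed multiple of $\nabla A-\mathbf v$. This gives $\alpha-\alpha^\star\ge a|\mathbf v-\nabla A|^2$. Hence all optimal pairs have the same cycle length $T^\star$ and the same order size $q$, and
\begin{equation}\label{eq:growth}
|T(s,S)-T^\star|+|S-s-q|\le C\sqrt{\Gamma(s,S)}\quad\text{on }\K.
\end{equation}
Let $s^\star$ be the lowest optimal reorder level. There are two cases.

Suppose $\mu$ is not constant on $[s^\star,\infty)$. By \eqref{eq:ell}, the function $\chi(s)=T(s,s+q)-T^\star$ is nonincreasing, with $\chi(s^\star)=0$ and $\chi'(s^\star)<0$. Then \eqref{eq:growth} gives $|s-s^\star|\le C|\chi(s)|\le C\sqrt{\Gamma(s,S)}$ on $\K$.

Suppose $\mu$ is constant on $[s^\star,\infty)$, and let $\chi(s)=G'(s+q)-G'(s)$. By Lemma \ref{lem:G}$(c)$ and \eqref{eq:growth}, we have $|\chi(s)|\le C\sqrt{\Gamma(s,S)}$ on $\K$. In particular $\chi(s^\star)=0$, so $G''$ vanishes in $(s^\star,s^\star+q)$. By \eqref{eq:G2}, $\chi'(s^\star)>0$ and $\chi>0$ on $(s^\star,\infty)$. Thus no higher reorder level is optimal, and $|s-s^\star|\le C\sqrt{\Gamma(s,S)}$ on $\K$ for $s$ near $s^\star$.

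Since $\Gamma\ge a_0$ outside $\K$, both cases give uniqueness and $\gamma(s^\star+v)\ge av^2$ for small $|v|$.\qed

\end{document}
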